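# Dense-choice Petri Nets: two counters are decidable, three are not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dense-choice Petri Net is a Dense-choice Counter Machine without zero tests. Its transitions add integer vectors, or non-deterministically chosen fractions of integer vectors, to non-negative real counters. With arbitrary integer vectors allowed, we prove that state reachability is undecidable for three counters, even if they are bounded and no transition has a guard. This is optimal. With two counters, binary reachability is effectively definable in the first-order additive theory of reals and integers, even if one of the two may be compared with integer constants. The lower bound uses a construction that removes all zero tests from a bounded machine at the cost of one additional counter.

## 1 Introduction

Counter machines usually become analysable when their zero tests are taken away. For discrete counters this gives Petri nets, or VASS, where state reachability is decidable in every dimension [12]. With two counters, even the binary reachability relation is effectively Presburger-definable [13], and it remains so when one of the two is tested for zero [9]. For continuous VASS, where every transition is fired by a freely chosen fraction, reachability is in NP [4]. Some combinations of discrete and continuous steps are decidable as well, such as single-rate hybrid Petri nets [3].

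Dense-choice Counter Machines (DCM) allow both kinds of step on the same counters. They were introduced by Xie, Dang, Ibarra and San Pietro [17], and reworked by Bouchy, Finkel and San Pietro [6], whose definition we follow. The latter prove that state reachability is undecidable with four bounded, tested counters. They also prove that the binary reachability of one bounded counter, tested against constants, is definable in FO(ℝ,ℤ,+,<). They end by proposing the study of machines without the test x = 0, under the name *Dense-choice Petri Nets*.

That these nets are undecidable in some dimension follows from a standard device, used for continuous counters in [2]. Give a counter x ∈ [0,1] a complement 1 − x, and test x = 0 by subtracting 1 from the complement and adding it back. The four counters of [6] then become eight. We determine the exact threshold.

**Our contributions.** We first show that all zero tests of a bounded DCM can be removed with *one* additional counter (Theorem 2.2). The closest earlier technique is the controlling counter of Czerwiński and Orlikowski [8], adapted to continuous VASS by Ajdarów, Balasubramanian and Orlikowski [1]. It also costs one counter, but then handles only a number of tests fixed in advance. Our construction handles runs with arbitrarily many tests.

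We then prove that state reachability is undecidable for nets with three bounded counters and no guards (Theorem 3.3). By the results recalled above, both kinds of step are needed for this. Our nets use integer factors other than ±1, as the definition of [6] permits.

Finally, we show that three is the least possible number. For two counters, bounded or not, of which at most one is tested against constants, binary reachability is effectively definable in FO(ℝ,ℤ,+,<) (Theorem 4.6). This extends both the one-counter result of [6] and the discrete one-test result of Finkel, Leroux and Sutre [9], on which our proof builds.

## 2 Dense-choice Petri Nets

**Notations.** The non-negative reals are written ℝ₊, and open intervals are written ]a,b[. Vectors are in bold, and |**x**| is the sum of the components of **x**. Relations are composed from left to right, and $R^{\le m}=\mathrm{Id}\cup R\cup\dots\cup R^m$.

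### 2.1 Tested and untested counters

**Definition 2.1.** A *DCM* with n counters is a pair M = ⟨S,T⟩ of finite sets of states and transitions. A transition has a source s, a target s′, a guard, and a vector **v** ∈ ℤⁿ, and is either *discrete* or *fractional*. The guard imposes on each counter x one condition among *true*, x = j, x < j and x > j, with j ∈ ℕ.

Configurations are elements of S × ℝ₊ⁿ. The transition leads from (s,**x**) to (s′,**x** + δ**v**) if **x** satisfies the guard and the result is non-negative. The *amount* δ is 1 for a discrete transition, and any number in ]0,1[ for a fractional one.

In [6], a transition may act discretely on some counters and fractionally on others. The two parts affect different counters, so such a transition splits into two of ours through a fresh state.

The *binary reachability* relation ⇝ is the reflexive and transitive closure of the step relation. The *state reachability problem* asks whether some configuration with a given final state is reachable from $(s_{init},\mathbf 0)$. The machine is *bounded* if some constant bounds all counter values reachable from that configuration.

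An *untested* counter may only have the guards *true* and x > 0. A *tested* counter may have any guard. A *Dense-choice Petri Net* (a *net*, for short) is a DCM whose counters are all untested. It is *guard-free* if every guard is *true*.

We often iterate an unguarded fractional self-loop with vector **v**. This leads from **x** to **x** + α**v** for exactly those α ≥ 0 for which the result is non-negative. Indeed, α is a finite, possibly empty, sum of numbers in ]0,1[, and ℝ₊ⁿ is convex.

### 2.2 Removing zero tests with one more counter

Fix N ∈ ℕ. A run is *N-small* if |**x**| ≤ N in all its configurations. For |**x**| ≤ N, put $\hat{\mathbf x}=(N-|\mathbf x|,\mathbf x)$.

**Theorem 2.2.** *Let M = ⟨S,T⟩ be a DCM with n ≥ 1 counters and guards among true, x > 0 and x = 0, and let N ∈ ℕ. One can compute a net M′ with n + 1 counters, whose states include S, such that for all s, s′ ∈ S and all* **x**, **x**′ *of sum at most N:*

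1. *along every run of M′ from $(s,\hat{\mathbf x})$, the counters sum to at most $2^{n+1}N$, and to at most N in the states of S;*
2. *$(s,\hat{\mathbf x})\leadsto_{M'}(s',\hat{\mathbf x}')$ if and only if M has an N-small run from $(s,\mathbf x)$ to $(s',\mathbf x')$.*

*If M has no guard x > 0, then M′ is guard-free.*

The idea is that an empty counter can serve as scratch space. We pass every other counter through it, multiplying the total on the way, and then subtract the expected gain. The full gain is obtained only if the scratch counter really was empty, and a shortfall can never be made up.

*Proof.* By adding states, we may assume that each zero test sits on its own transition, with no other guard and with vector **0**. Call the new counter x₀. Every other transition is copied, with the component for x₀ chosen so that its vector sums to zero.

Consider a test z = 0. List the other counters of M′ as y₁,…,yₙ, with yₙ = x₀, and let $G=2^{n+1}$. Replace the test by a chain of 2n fresh states, linked by transitions without effect. The states carry, in this order, the fractional self-loops A₁, B₁, …, Aₙ, Bₙ:

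| Loop | Effect |
|---|---|
| $A_t$ | $y_t:=y_t-\delta,\quad z:=z+2^t\delta$ |
| $B_t$, for t < n | $z:=z-2^tG\delta,\quad y_t:=y_t+G\delta,\quad y_n:=y_n+(G-1)\delta$ |
| $B_n$ | $z:=z-2^n\delta,\quad y_n:=y_n+G\delta$ |

The chain is left by a discrete transition that subtracts (G − 1)N from yₙ.

For the analysis, give every counter the weight G on entry, and lower the weights as the chain is traversed:

- before A₁, the weight of z becomes G/2;
- after $A_t$, the weight of $y_t$ becomes 1;
- after $B_t$, the weight of z becomes $G/2^{t+1}$.

Every loop preserves the weighted sum of the counters. The three rows of the table change it by δ times −G + G, −G² + G + (G − 1)G and −G + G respectively. Lowering a weight decreases the weighted sum, unless the counter concerned is zero. After Bₙ all weights equal 1.

Let σ and σ′ be the plain sums of the counters on entry and on exit. We have shown that

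$$N-\sigma'\ \ge\ G\,(N-\sigma),\tag{1}$$

with equality if and only if each counter is zero whenever its weight is lowered. In particular, σ ≤ N implies σ′ ≤ N, and σ < N implies σ′ < N. All weights are at least 1, so the plain sum inside the chain is at most Gσ. This proves item 1.

Suppose that σ = σ′ = N. Then (1) is an equality, so z = 0 on entry, each $A_t$ empties $y_t$, and each $B_t$ empties z. For t < n, the pair $A_t,B_t$ therefore restores $y_t$ and adds $(1-1/G)y_t$ to yₙ. In terms of the entry values, yₙ finally holds

$$G\Big(y_n+(1-1/G)\sum_{t<n}y_t\Big)=y_n+(G-1)N,$$

and the exit transition restores it too. So the chain has tested z = 0 and changed nothing. Conversely, if σ = N and z = 0, the traversal just described is possible.

A run from $(s,\hat{\mathbf x})$ to $(s',\hat{\mathbf x}')$ has sum N at every visit to S, because a deficit persists. Hence all its chains act as zero tests, and x₀ ≥ 0 says exactly that the simulated run is N-small. Conversely, every N-small run can be simulated in this way. This proves item 2. ∎

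## 3 Decidability and undecidability results

The table classifies DCM by their numbers of tested and untested counters. "C" means that binary reachability is effectively definable in FO(ℝ,ℤ,+,<), and "U" that state reachability is undecidable. The bold entries are the subject of this paper.

| | 0 untested | 1 untested | 2 untested | ≥ 3 untested |
|---|:-:|:-:|:-:|:-:|
| 0 tested | – | C | **C** | **U** |
| 1 tested | C | **C** | **U** | **U** |
| ≥ 2 tested | U | U | U | U |

**Theorem 3.1.** *If t + u ≤ 2 and t ≤ 1, the binary reachability of DCM with t tested and u untested counters is effectively definable in FO(ℝ,ℤ,+,<). For all other t and u, state reachability is undecidable.*

The last row is Minsky's theorem [14]. The other entries follow from Theorems 3.3 and 4.6 below.

### 3.1 One bounded affine register

To obtain three counters from Theorem 2.2, we need undecidability for the N-small runs of two counters. One of these will be scratch space, so a whole computation must fit into a single bounded number.

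An *affine automaton* is a finite automaton whose transitions are labelled by maps r ↦ ar + b, with a, b ∈ ℚ and 1/2 ≤ a ≤ 2. A *witness* is a path from the initial to the final state whose maps, applied in order, send 0 to 0. It is *R-bounded* if all intermediate values lie in [−R,R].

**Lemma 3.2.** *From a two-counter Minsky machine one can compute an affine automaton and R ∈ ℕ with the following properties. If the automaton has a witness, then the machine halts. If the machine halts, then the automaton has an R-bounded witness.*

The proof is in the appendix. The automaton guesses a computation three times: once as a list of configurations, once as a list of odd steps, and once as a list of even steps. Each guess contributes a sum of rational numbers to the register. Valuations at several primes show that these sums can only cancel term by term, which forces the guesses to agree.

Checking odd and even steps separately is a classical idea [10]. Quartz, Shevchenko, De Sterck and Liu [15] also encode computations in one rational number and detect errors through a prime. Their maps are fractional linear, whereas we need affine maps and a bounded register. The lemma is only a tool here, and we claim no priority for undecidability with one register.

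### 3.2 Undecidability with three untested counters

**Theorem 3.3.** *State reachability is undecidable for bounded guard-free nets with three counters.*

*Proof.* Take the automaton and the number R of Lemma 3.2. Choose an integer q ≥ 1 such that q(b + R − aR) ∈ ℤ for every label r ↦ ar + b. We represent r by x = q(r + R), so that this label becomes

$$x\mapsto ax+q(b+R-aR).$$

Write a = m/m′ with positive integers m and m′. A DCM M with counters x and y performs this map, starting and ending with y = 0, as follows:

1. iterate x := x − δ, y := y + δ, and then test x = 0;
2. iterate y := y − m′δ, x := x + mδ, and then test y = 0;
3. add q(b + R − aR) to x.

The machine M starts by adding qR to x, and then follows the automaton. From the automaton's final state it subtracts qR, tests x = 0, and enters a state f.

Any run from $(s_{init},0,0)$ to (f,0,0) yields a witness. Conversely, an R-bounded witness keeps q(r + R) in [0,2qR]. Since a ≤ 2, it yields such a run that is N-small for N = 4qR. Thus an N-small run from $(s_{init},0,0)$ to (f,0,0) exists if and only if the Minsky machine halts.

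Apply Theorem 2.2 to M and N. Add an initial transition that adds N to x₀, and a transition from f to a new final state that subtracts N from x₀. The resulting net is guard-free and bounded by 8N. By item 1 of Theorem 2.2, the last transition can fire only from the valuation (N,0,0). By item 2, this valuation is reachable in state f if and only if the Minsky machine halts. ∎

## 4 Logical definability with two counters

### 4.1 Preliminary results

As in [6], a *mixed formula* is a formula of the decidable theory FO(ℝ,ℤ,+,<) [16]. "Definable" means definable by a mixed formula. We use two published results.

**Proposition 4.1** ([5], see also [16]). *Every definable subset of ℝᵐ is a finite union of sets Z + F, where Z ⊆ ℤᵐ, and F ⊆ [0,1[ᵐ is given by a Boolean combination of linear inequalities with rational coefficients.*

**Proposition 4.2** ([9]). *For discrete machines with two counters over ℕ, of which only the first may be tested for zero, binary reachability is effectively Presburger-definable.*

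From now on, machines have a counter x tested against constants in {0,…,k}, and an untested counter y. Auxiliary machines may use Boolean combinations of tests on x. All these machines are *monotone in y*: adding the same t ≥ 0 to y throughout a run gives another run, with the same amounts.

For an integer L ≥ 1, call a step *L-regular* if its amount belongs to (1/L)ℤ. Discrete steps are L-regular.

**Lemma 4.3.** *Reachability by L-regular steps is effectively definable.*

*Proof.* Write Lx = m + f and Ly = m′ + f′, with m, m′ ∈ ℕ and f, f′ ∈ [0,1[. An L-regular step preserves f and f′, and adds one of finitely many integer vectors to (m,m′).

Distinguish four cases, according to which of f and f′ are zero. In each case, a guard on x becomes a Boolean combination of comparisons of m with constants. This can be evaluated by decrements, zero tests and increments on m. The guard y > 0 becomes either *true* or m′ ≥ 1, and the latter is a decrement followed by an increment. So Proposition 4.2 applies in each case. ∎

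### 4.2 Iterating a diagonal relation

A relation R ⊆ ℝ₊² is *diagonal* if (a,b) ∈ R implies (a + t, b + t) ∈ R for all t ≥ 0. This notion, and the discrete version of the next lemma, come from [9]. Over the reals we must also deal with arbitrarily small steps.

**Lemma 4.4.** *If R is definable and diagonal, then $R^*$ is effectively definable and diagonal.*

*Proof.* Clearly $R^*$ is diagonal. Let U and W consist of the pairs (a,b) ∈ R with a < b and with a > b respectively. A decreasing step followed by an increasing one can be swapped, since both then start higher. Hence $R^*=U^*W^*$. As $W^{-1}$ is increasing and diagonal, it suffices to compute $U^*$.

Put D(a) = {d > 0 : (a, a + d) ∈ U}. These sets grow with a, so $(a,b)\in U^*$ whenever b − a is a sum of elements of D(a). Their union D is definable, and we may assume that it is non-empty. By Proposition 4.1, a definable subset of ℝ either lies in (1/q)ℤ for some integer q ≥ 1 or contains an open interval.

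*Case 1: D ⊆ (1/q)ℤ.* Choose a₀, p ∈ ℕ with p/q ∈ D(a₀), and let

$$J=\mathrm{Id}\cup\{(a,a+ip/q): a\ge a_0,\ i\in\mathbb N\}\subseteq U^*.$$

After qa₀ steps of U, the value is at least a₀. If p or more steps remain, the pigeonhole principle gives a non-empty block of them whose total is a multiple of p/q. Delete this block, and perform its total by J before the remaining steps. This only shifts some of those steps upwards. Repeating the operation gives $U^*=U^{\le qa_0}\,J\,U^{\le p}$.

*Case 2: D contains an open interval.* The sets D(n), n ∈ ℕ, cannot all be countable, so some D(a₀) with a₀ ∈ ℕ contains an open interval. From that interval we compute B ∈ ℕ such that every real number at least B is a sum of its elements. Thus

$$J_1=\{(a,b):a\ge a_0,\ b\ge a+B\}\subseteq U^*.$$

We claim that there is a rational η > 0 such that, for all a and d,

$$d\in D(a),\ d<\eta\quad\Longrightarrow\quad ]0,d]\subseteq D(a)\ \text{ or }\ [d,2d]\subseteq D(a).\tag{2}$$

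By Proposition 4.1, the increasing sequence D(n) ∩ ]0,1[ takes finitely many values. It therefore equals D ∩ ]0,1[ from some n₀ on. The set of pairs (a,d) with a ≤ n₀, d < 1 and d ∈ D(a) is bounded and definable, so it is a Boolean combination of finitely many half-planes. Hence, for η small enough, one of two things happens:

- D does not meet ]0,2η[, and (2) is vacuous;
- there are an affine function h and a relation ▷ ∈ {>, ≥} such that, for all a ≥ 0 and d ∈ ]0,2η[, we have d ∈ D(a) if and only if a ▷ h(d).

In the second situation, the first alternative of (2) holds if h is non-decreasing, and the second holds otherwise. This proves the claim.

Under either alternative, every real number at least d is a sum of elements of D(a). Thus

$$J_2=\{(a,b):\exists d\in D(a),\ d<\eta,\ b\ge a+d\}\subseteq U^*.$$

Let m = ⌈a₀/η⌉ + ⌈B/η⌉, and consider a chain of more than m steps of U. If one of its first m steps is smaller than η, then J₂ covers the chain from that step on. Otherwise, J₁ covers it after the first ⌈a₀/η⌉ steps. Hence $U^*=U^{\le m}(\mathrm{Id}\cup J_1\cup J_2)$.

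The case distinction is expressed by a mixed sentence. So is the correctness of any given choice of q, p, a₀, η and of a rational interval. These parameters can therefore be found by enumeration. ∎

### 4.3 Binary reachability is definable

Call a configuration *critical* if x ∈ {0,…,k}. A *block* of a run is a sequence of consecutive steps with no critical configuration, except possibly at its two ends.

**Lemma 4.5.** *From a DCM M = ⟨S,T⟩ with counters x and y as above, one can compute L ≥ 1 and an auxiliary machine M′, with the same k and with states including S. For all configurations c and c′ of M:*

1. *if $c\leadsto_{M'}c'$, then $c\leadsto_M c'$;*
2. *if $c\leadsto_M c'$, then M′ has a run from c to c′ in which every block has at most four steps that are not L-regular.*

The proof is in the appendix. Once a sequence of transitions is fixed, its amounts satisfy a system of linear inequalities. At a vertex of this system, almost all amounts in a block lie in (1/L)ℤ. A vertex need not be a run, since it may violate strict inequalities such as 0 < δ < 1. The machine M′ therefore records in its state a direction in which the vertex can be perturbed into a run. In the plane, finitely many classes of directions suffice.

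**Theorem 4.6.** *The binary reachability of a DCM with two counters, at most one of which is tested, is effectively definable by a mixed formula.*

*Proof.* Take M′ and L from Lemma 4.5. Let Seg(c,c′) say that M′ has a run from c to c′ with at most four steps that are not L-regular. Single steps are definable, so Seg is effectively definable by Lemma 4.3.

The critical configurations of M′ form finitely many half-lines, one for each state and each value x ∈ {0,…,k}. Number them 1,…,m, and write i[a] for the configuration of half-line i with y = a. Put

$$R^0_{ij}=\{(a,b):\mathrm{Seg}(i[a],j[b])\}.$$

These relations are diagonal, by monotonicity in y. Union and composition preserve diagonality. Lemma 4.4 thus allows us to carry out Kleene's algorithm:

$$R^{h}_{ij}=R^{h-1}_{ij}\ \cup\ R^{h-1}_{ih}\,(R^{h-1}_{hh})^*\,R^{h-1}_{hj}\qquad(1\le h\le m).$$

The relation $R^m_{ij}$ describes all chains of Seg from half-line i to half-line j through critical configurations. We claim that $c\leadsto_M c'$ is equivalent to

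$$\mathrm{Seg}(c,c')\ \vee\ \bigvee_{i,j}\exists a\,\exists b\,\big(\mathrm{Seg}(c,i[a])\wedge R^m_{ij}(a,b)\wedge\mathrm{Seg}(j[b],c')\big).$$

If this formula holds, it gives a run of M′, and item 1 of Lemma 4.5 applies. Conversely, cutting the run of item 2 at its critical configurations shows that the formula holds. ∎

As a consequence, the additional counter of Theorem 2.2 cannot be avoided for n = 2. An effective reduction of N-small reachability to reachability in two-counter nets would decide the halting problem, by the proof of Theorem 3.3.

## 5 Conclusions and future work

For bounded dense-choice counters, zero tests are worth at most one additional counter. Removing them therefore moves the threshold of undecidability only from two counters to three, whereas for discrete counters it gives decidability in every dimension. Below the threshold, the whole reachability relation is definable by a mixed formula.

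**Future work.** We have not determined the threshold when all vectors lie in {−1,0,1}ⁿ, as in the original machines of [17]. Our proof of Theorem 4.6 gives no complexity bound. One could also add reversal-bounded counters to a two-counter net. Definability then fails, by the example of Hopcroft and Pansiot [11], but we do not know whether reachability remains decidable.

## References

[1] M. Ajdarów, A. R. Balasubramanian, Ł. Orlikowski. Reachability in fixed-dimensional continuous VASS. CONCUR 2026. arXiv:2606.30042.

[2] A. R. Balasubramanian, R. Majumdar, R. S. Thinniyam, G. Zetzsche. Reachability in continuous pushdown VASS. POPL 2024. arXiv:2310.16798.

[3] F. Balduzzi, A. Di Febbraro, A. Giua, C. Seatzu. Decidability results in first-order hybrid Petri nets. *Discrete Event Dynamic Systems* 11 (2001), 41–57.

[4] M. Blondin, C. Haase. Logics for continuous reachability in Petri nets and vector addition systems with states. LICS 2017.

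[5] F. Bouchy, A. Finkel, J. Leroux. Decomposition of decidable first-order logics over integers and reals. TIME 2008.

[6] F. Bouchy, A. Finkel, P. San Pietro. Dense-choice Counter Machines revisited. INFINITY 2009. arXiv:0911.3405. Journal version: [7].

[7] F. Bouchy, A. Finkel, P. San Pietro. Dense-choice Counter Machines revisited. *Theoretical Computer Science* 542 (2014), 17–31.

[8] W. Czerwiński, Ł. Orlikowski. Reachability in vector addition systems is Ackermann-complete. FOCS 2021.

[9] A. Finkel, J. Leroux, G. Sutre. Reachability for two-counter machines with one test and one reset. FSTTCS 2018.

[10] J. Hartmanis. Context-free languages and Turing machine computations. *Proc. Symposia in Applied Mathematics* 19 (1967), 42–51.

[11] J. Hopcroft, J.-J. Pansiot. On the reachability problem for 5-dimensional vector addition systems. *Theoretical Computer Science* 8 (1979), 135–159.

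[12] R. Karp, R. Miller. Parallel program schemata. *JCSS* 3 (1969), 147–195.

[13] J. Leroux, G. Sutre. On flatness for 2-dimensional vector addition systems with states. CONCUR 2004.

[14] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[15] T. Quartz, I. O. Shevchenko, H. De Sterck, J. Liu. Mortality is undecidable for 2×2 integer matrices. arXiv:2611.06562, 2026.

[16] V. Weispfenning. Mixed real-integer linear quantifier elimination. ISSAC 1999.

[17] G. Xie, Z. Dang, O. H. Ibarra, P. San Pietro. Dense counter machines and verification problems. CAV 2003.

## Appendix: Proofs

### Proof of Lemma 3.2

Add an idle loop to the halting state of the Minsky machine. The machine halts if and only if it has a computation $c_1\to\dots\to c_\ell$, with ℓ ≥ 3 odd, from the initial configuration to a halting one.

**Codes.** Let Q be the set of states. Take two disjoint copies of Q ∪ {a,b}, indexed by e ∈ {0,1}, and give each letter two variants, *up* and *down*. Call the resulting alphabet Γ. An *e-code* of the configuration (q,m,n) is a word $q_e\,a_e^m\,b_e^n$ with any choice of variants. Its letter counts determine the configuration.

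For each e there is a regular language $L_e$ such that:

- every word of $L_e$ is a shuffle of an e-code of some c and a (1 − e)-code of some c′, with c → c′;
- for any two such codes, some shuffle of them belongs to $L_e$.

To see this, write the letters of copy e without primes and those of copy 1 − e with primes, and allow all variants. An increment, a decrement and a zero test of the first counter, from state q to state r, are handled respectively by

$$q\,r'(aa')^*a'(bb')^*,\qquad q\,r'(aa')^*a\,(bb')^*,\qquad q\,r'(bb')^*.$$

The second counter and the idle loop are treated likewise.

**Multipliers.** Choose distinct odd primes $p_\gamma$ for γ ∈ Γ, and let P be their product. Below, p ranges over these primes, and $v_p$ is the p-adic valuation. Put

$$\mu(\gamma)=(p_\gamma P)^2/2^{t_\gamma},$$

with $t_\gamma$ chosen so that μ(γ) ∈ ]1,2[ for up letters and μ(γ) ∈ ]1/2,1[ for down letters. Extend μ multiplicatively to words, and let H be the group generated by the μ(γ). For $h=\prod_\gamma\mu(\gamma)^{n_\gamma}$ we have

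$$v_{p_\gamma}(h)=2\Big(n_\gamma+\sum_{\gamma'}n_{\gamma'}\Big).$$

Summing over γ recovers $\sum n_{\gamma'}$, and then each $n_\gamma$. Consequently:

- **(H1)** the valuations $v_p(h)$ of an element h ∈ H are even, and together they determine h;
- **(H2)** words over Γ with the same value of μ have the same letter counts;
- **(H3)** $v_p(\mu(w))\ge2$ for every non-empty word w over Γ and every p.

**Markers.** Add four symbols: the markers ⟨1⟩ and ⟨−1⟩ of type 0, and the markers ⟨P⟩ and ⟨−P⟩ of type 1. Let $X_e$ be the set of markers of type e, and put μ = 1 on markers.

An occurrence of ⟨m⟩ after a prefix w′ has the *term* m·μ(w′). Let val(w) be the sum of the terms of a word w. Associate with each letter γ the map r ↦ r/μ(γ), and with each marker ⟨m⟩ the map r ↦ r + m. By induction, applying the maps of w from left to right gives

$$\varphi_w(r)=\frac{r+\mathrm{val}(w)}{\mu(w)}.$$

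**The automaton.** Let

$$\mathcal A=X_0(L_1X_0)^*\Gamma^*,\qquad \mathcal C=\Gamma^*X_1(L_0X_1)^*.$$

Let $\mathcal B$ be the regular language of words $m_0u_1m_1\cdots u_\ell m_\ell$ such that:

- ℓ ≥ 3 is odd, and $m_i\in X_{i\bmod2}$;
- $u_i$ is an (i mod 2)-code of some configuration $c_i$;
- c₁ is initial and $c_\ell$ is halting.

The automaton reads a word $A\in\mathcal A$ and applies its maps. It then reads a word $B\in\mathcal B$ from right to left and applies the inverse maps. Finally it reads a word $C\in\mathcal C$ and applies its maps. All slopes lie in [1/2,2]. The path is a witness if and only if $\varphi_C(\varphi_B^{-1}(\varphi_A(0)))=0$, that is,

$$\theta\,\mathrm{val}(A)+\mathrm{val}(C)=\mathrm{val}(B),\qquad\text{where }\theta=\mu(B)/\mu(A)\in H.\tag{3}$$

**A witness gives a halting computation.** Consider three lists: the list α of the terms of A multiplied by θ, the list β of the terms of B, and the list κ of the terms of C. Entries of type 0 lie in ±H and have even valuations. Entries of type 1 lie in ±PH and have odd valuations. All entries of α have type 0, and all entries of κ have type 1.

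Along each list, every $v_p$ is strictly increasing. Indeed, consecutive markers are separated by a non-empty word, which adds at least 2 by (H3), while the change of marker subtracts at most 1.

We claim that α and κ are exactly the sublists of β of types 0 and 1. Suppose that the lists are not all empty, and fix p. By (3), the least value of $v_p$ is attained at least twice. It can only be attained by first entries, and not by those of both α and κ, whose valuations differ in parity. So it is attained exactly twice: by the first entry of β, and by the first entry of whichever of α and κ has the same type.

This pair does not depend on p. By (H1), its two members are equal up to sign. If they were opposite, they would combine in (3) into twice one of them. Since p is odd, this would be the only summand of least valuation, which is impossible. So they are equal. Deleting both preserves the equality of the sums, and the claim follows by induction.

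Now take i < ℓ odd, and consider the terms of the markers $m_{i-1}$ and $m_{i+1}$. They are consecutive entries of α. The absolute value of their quotient gives $\mu(u_iu_{i+1})=\mu(w)$ for a factor w ∈ L₁ of A. By (H2), the two configurations coded in w are $c_i$ and $c_{i+1}$, so $c_i\to c_{i+1}$. For i even, the same argument applies with κ and L₀. Hence the machine halts.

**A halting computation gives a bounded witness.** Build B from the computation, from left to right, as follows. Use an up letter when the value of μ on the current prefix is at most 1, and a down letter otherwise. Then μ lies in [1/2,2] on every prefix of B. Give each marker the sign opposite to the sum of the previous terms of its type, or either sign if that sum is zero. The partial sums of types 0 and 1 then have absolute value at most 2 and 2P respectively.

Obtain A from B by deleting the markers of type 1 and replacing each $u_iu_{i+1}$, for i < ℓ odd, by a shuffle in L₁. Obtain C by deleting the markers of type 0 and replacing each $u_iu_{i+1}$, for i even, by a shuffle in L₀. Then θ = 1, and the terms of B are those of A together with those of C. So (3) holds.

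On a prefix of A or C, the value of μ is its value on a prefix of B, possibly multiplied by its value on a prefix of some $u_{i+1}$. The first factor is at least 1/2. The second is a quotient of two prefix values of B, hence at least 1/4. So μ ≥ 1/8 on all prefixes of A, B and C.

The values taken by the register are

$$\varphi_{A'}(0),\qquad\varphi_{B'}(-\mathrm{val}(C)),\qquad\varphi_{C'}(-\mathrm{val}(C)),$$

for prefixes A′, B′ and C′ of A, B and C. Their absolute values are at most 16, 2(4P + 2) and 32P respectively. We can therefore take R = 32P. ∎

### Proof of Lemma 4.5

We may assume that the vectors of fractional transitions are non-zero. Let L be the least common multiple of their non-zero y-components, with L = 1 if there are none.

**Cells.** Draw the two axes and the lines through the origin spanned by these vectors. They divide ℝ² into finitely many *cells*: the origin, open rays and open sectors. The signs of both coordinates are constant on each cell.

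For a cell K and a fractional vector **v**, each of the sets

$$K+\mathbb R_{>0}\mathbf v,\qquad K+\mathbb R_{<0}\mathbf v,\qquad K+\mathbb R\mathbf v\tag{4}$$

is a computable union of cells. Indeed, each of the first two consists of the strictly positive combinations of at most three directions of the arrangement. It is thus the relative interior of the cone they generate, which is a ray, a line, a sector, a half-plane or the plane, delimited by rays of the arrangement. The third set is the union of K and the first two.

Identify a guard g of M with the set of points of ℝ₊² that satisfy it. This set is a product of two intervals. For a cell K, let $g_K$ be the set of **p** ∈ ℝ₊² such that **p** + ε**d** ∈ g for all sufficiently small ε > 0, where **d** ∈ K. It depends only on the signs of the coordinates of **d**, and hence only on K. On x, it is a Boolean combination of tests against 0,…,k. On y, it is *true* or y > 0. So $g_K$ is a legal guard for an auxiliary machine.

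**The machine M′.** Its states are the pairs (s,K), and we identify s with (s,{**0**}). A transition of M from s to s′, with guard g and vector **v**, gives the following transitions from (s,K) to (s′,K′). All of them have guard $g_K$.

| Transition of M | Transition of M′ | Condition | Amount represented |
|---|---|---|---|
| discrete | discrete, vector **v** | $K'=K$ | 1 |
| fractional | discrete, vector **0** | $K'\subseteq K+\mathbb R_{>0}\mathbf v$ | 0 |
| fractional | discrete, vector **v** | $K'\subseteq K+\mathbb R_{<0}\mathbf v$ | 1 |
| fractional | fractional, vector **v** | $K'\subseteq K+\mathbb R\mathbf v$ | δ ∈ ]0,1[ |

**Item 1.** Take a run of M′ from c to c′, with valuations $\mathbf p_0,\dots,\mathbf p_l$ and cells $K_0,\dots,K_l$. Here $K_0=K_l=\{\mathbf 0\}$. Let $\mathbf v_i$ be the vector of the transition of M underlying step i, and let $\delta_i$ be the amount represented.

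Put $\mathbf d_l=\mathbf 0$. Going backwards, the conditions of the table let us choose $\mathbf d_{i-1}\in K_{i-1}$ and a real $\eta_i$ with

$$\mathbf d_i=\mathbf d_{i-1}+\eta_i\mathbf v_i,$$

where $\eta_i$ is zero, positive or negative in the first, second or third row respectively. Necessarily $\mathbf d_0=\mathbf 0$.

For small ε > 0, the amounts $\delta_i+\varepsilon\eta_i$ are legal in M. They produce the valuations $\mathbf p_i+\varepsilon\mathbf d_i$, which are non-negative and satisfy the guards of M, by the definition of $g_K$. This is a run of M from c to c′.

**Item 2.** Take a run of M from c to c′, with guards $g_i$, vectors $\mathbf v_i$, amounts $\delta_i^*$ and valuations $\mathbf p_i^*$. For any tuple $(\delta_1,\dots,\delta_l)$, put $\mathbf p_i=\mathbf p_0^*+\sum_{j\le i}\delta_j\mathbf v_j$. Let Π be the set of tuples such that:

- $\delta_i=1$ for discrete transitions, and $\delta_i\in[0,1]$ for fractional ones;
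- $\mathbf p_{i-1}$ lies in the closure of $g_i$, for every i;
- $\mathbf p_l=\mathbf p_l^*$.

This is a non-empty compact polytope. Let $(\delta_i)$ be one of its vertices. Put $\mathbf d_i=\mathbf p_i^*-\mathbf p_i$, and let $K_i$ be the cell of $\mathbf d_i$. Then $K_0=K_l=\{\mathbf 0\}$, and

$$\mathbf d_i=\mathbf d_{i-1}+(\delta_i^*-\delta_i)\mathbf v_i.$$

For a discrete transition, this gives $K_i=K_{i-1}$. For a fractional one, $\delta_i^*-\delta_i$ is positive if $\delta_i=0$ and negative if $\delta_i=1$. So $K_i$ meets the set (4) required by the table, and is therefore contained in it.

The guard $g_i$ is a product of intervals, contains $\mathbf p^*_{i-1}$, and has $\mathbf p_{i-1}$ in its closure. Hence it contains $\mathbf p_{i-1}+\varepsilon\mathbf d_{i-1}$ for 0 < ε ≤ 1. The valuations $\mathbf p_i$ and the cells $K_i$ thus form a run of M′ from c to c′.

It remains to count the steps of this run that are not L-regular. Call step i *loose* if $0<\delta_i<1$. All other steps are discrete in M′. Fix a block, and cut it into *pieces* at its inner configurations with y = 0.

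For a piece j, let $E_j$ be the vector space of real families $(\eta_i)$, indexed by the loose steps of that piece, such that $\sum\eta_i\mathbf v_i$ has y-component zero. Consider an element η of the direct sum $\bigoplus_jE_j$ for which $\sum\eta_i\mathbf v_i$, taken over the whole block, also has x-component zero.

Adding ±εη to the amounts changes only inner configurations of the block, and does not change y at the cuts. Any coordinate that does change is either a value x ∉ {0,…,k} or a value y > 0. Such a value lies in the interior of the interval that constrains it in Π. So both perturbed tuples belong to Π for small ε. As $(\delta_i)$ is a vertex, η = 0.

A single linear equation thus has only the trivial solution in $\bigoplus_jE_j$, which gives

$$\sum_j\dim E_j\le1.$$

Each $E_j$ is itself defined by one equation. Therefore at most one piece has $E_j\ne0$, and that piece has at most two loose steps. Every other piece has at most one loose step, and the vector of that step has a non-zero y-component.

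If such a piece is neither the first nor the last of the block, then y = 0 at both of its ends. Its other steps have integer effects, so the y-component of $\delta_i\mathbf v_i$ is an integer for the loose step i. Hence $\delta_i\in(1/L)\mathbb Z$.

The steps of the block that are not L-regular are thus confined to the first piece, the last piece and the exceptional piece. There are at most 1 + 1 + 2 = 4 of them. ∎
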